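# Performative Prediction with Arbitrary Responses to Rejection

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Resample-if-Rejected model of Mofakhami, Mitliagkas and Gidel, a user with features $x$ is rejected with probability $f(x)+\delta$ and is then replaced by a fresh draw from the base distribution. We ask what can be guaranteed when nothing is known about what rejected users do. We give every user an arbitrary second submission, which may change both the features and the label. The retraining map can then have a large Lipschitz constant, so sensitivity-based convergence theorems do not apply. Nevertheless, we prove that for every $\delta>0$ there is exactly one performatively stable classifier among all predictors that respect a fixed positive floor on the acceptance probability. Retraining on softened labels converges to it at a linear rate that does not depend on the population. Neural networks trained to excess risk $\kappa^2$ come within $O(\kappa)$ of it. For ordinary repeated risk minimization we find a sharp threshold: it converges for every population and every floor if and only if $\delta\ge 1/9$.

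## 1 INTRODUCTION

A deployed classifier changes the data on which its successor is trained. *Performative prediction* (Perdomo et al., 2020) studies this feedback, and its main convergence theorems require the population to respond weakly to changes in the model. A platform can rarely verify such a condition. What it does know is its own rule for turning predictions into decisions.

The *Resample-if-Rejected* (RIR) procedure of Mofakhami et al. (2023) separates these two ingredients. Its decision rule rejects a submission $x$ with probability $f(x)+\delta$. Its behavioral model says that a rejected user draws a new submission from the base distribution. The motivating example is a user whose post is removed and who tries again.

The behavioral model is restrictive. A fresh draw leaves the law of the label given the features unchanged, so the Bayes predictor never moves. Actual users may disguise a harmful post, repair it, imitate someone else, or leave, and these responses can move the Bayes predictor. This leads to our question:

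*Does the rejection rule of RIR stabilize retraining by itself, whatever the rejected users do?*

We show that it does, and we determine exactly when ordinary retraining suffices.

### 1.1 Background

A distribution map assigns a data distribution $\mathcal D(f)$ to each prediction function $f$. A classifier is *performatively stable* if it minimizes the risk under its own distribution. *Repeated risk minimization* (RRM) deploys a classifier, minimizes the risk on the resulting data, and repeats.

Mofakhami et al. (2023) prove that, over a convex function class, the RRM map has Lipschitz constant at most $\sqrt{C\epsilon}M/\gamma$. Here $\epsilon$ is the $\chi^2$-sensitivity of the distribution map, $C$ bounds a ratio of norms, $M$ bounds the loss gradient, and $\gamma$ is the strong convexity constant. For RIR with squared loss, this gives convergence when $\delta>1/2$. For non-convex classes with approximation error $\kappa$, they obtain convergence to an $O(\kappa)$ neighborhood when $\delta>2/3$.

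### 1.2 Our contributions

We keep the rejection rule and allow any joint law for a user's first and second submissions.

**Theorem 1 (Informal).** *Suppose that acceptance probabilities have a positive floor and that the function class is expressive. For every $\delta>0$ and every response to rejection, the stable classifier is unique, and retraining on softened labels converges linearly to it, up to the training error. Ordinary RRM is guaranteed to converge if and only if $\delta\ge1/9$.*

The formal statements are Theorems 2 and 3. No constant in either convergence bound depends on the population or on the feature space.

Proposition 1 shows that expressiveness cannot be dropped, and that the threshold $1/2$ of Mofakhami et al. is optimal for general convex classes. In Section 4 we prove their informal explanation that the stable classifier relies less on strategic features.

### 1.3 Related work

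The closest follow-up to Mofakhami et al. (2023) is Khorsandi et al. (2025). They improve the sensitivity analysis of RIR, and they extend the admissible contraction ratio from $1$ to $2/\sqrt3$ by averaging datasets. Their guarantees still need this ratio to be bounded by a small constant. In our setting the Lipschitz constant of RRM can be arbitrarily large at every $\delta$ (Remark 1). Li and Wai (2024) treat general non-convex losses and obtain stationarity up to a bias that depends on the sensitivity.

Beyond weak feedback, finding a stable model is PPAD-hard in general (Anagnostides et al., 2026). Farina and Perdomo (2026a,b) find stable *mixtures* of models for arbitrary distribution maps, and they recover a single stable model when the contraction ratio is at most one. Hardt (2026) obtains convergence under strong feedback in models with a stable signal, using regularization or normalization. Jagadeesan et al. (2021) obtain existence of stable points from noise in the users' responses. Kim and Perdomo (2023) study decisions that affect labels but not features. We obtain a single, unique stable classifier from the form of the decision rule, with features and labels both free to move.

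Several of our tools are classical:

- Lemma 1 resembles the entropy computations of Horn and Jackson (1972) for reaction networks. It establishes a strong form of variational stability, a property used as a hypothesis by Mertikopoulos and Zhou (2019).
- Embedding a system in a monotone system of twice the size is a standard method (Guo and Lakshmikantham, 1987; Smith, 2006). Our observation is that the doubled system is again a population of rejected users.
- Lemma 3 follows the usual residual bound for variational inequalities (Pang, 1987).
- The constant behind $1/9$ is the contraction coefficient of Birkhoff (1957).
- Mixing labels with a model's predictions appears in Reed et al. (2015).

## 2 FRAMEWORK AND MAIN RESULTS

Fix $\delta\in(0,1)$ and write $\bar\delta=1-\delta$. Features lie in a standard Borel space $\mathcal X$. As in Mofakhami et al. (2023), labels lie in $\{0,\bar\delta\}$, with $\bar\delta$ the unfavorable label. The loss is the squared error.

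**Definition 2.1 (Population).** A population is any probability law on pairs of submissions $z=(x,y)$ and $z'=(x',y')$. To sample from $\mathcal D(f)$, draw $(z,z')$ and output $z'$ with probability $f(x)+\delta$. Otherwise output $z$.

RIR is the case in which $z$ and $z'$ are independent and identically distributed. Gaming corresponds to $y'=y$, improvement to $y'\le y$, and indifference to $z'=z$. Leaving the platform corresponds to a dummy value of $x'$. A population may mix these behaviors and correlate them with features and labels in any way.

Let $\nu$ be the sum of the laws of $x$ and $x'$. We use the norm
$$\|h\|^2=\int h^2\,d\nu=\mathbb E\big[h(x)^2+h(x')^2\big],$$
which dominates the $L^2$ norm of the base distribution.

**Definition 2.2 (Damped RRM).** For $\eta\in(0,1]$, the procedure $\mathrm{RRM}_\eta$ chooses $f_{t+1}$ to minimize
$$R_t(f)=\mathbb E_{(x,y)\sim\mathcal D(f_t)}\big(f(x)-(1-\eta)f_t(x)-\eta y\big)^2 .$$

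Ordinary RRM is the case $\eta=1$. The learner does not need to know which data points are resubmissions.

### 2.1 Assumptions

Both assumptions concern the learner.

**Assumption 1 (A1) [Acceptance floor].** For some $\beta\in(0,\bar\delta)$, all predictors belong to the class $\mathcal M$ of measurable functions $\mathcal X\to[0,\bar\delta-\beta]$.

Thus every submission is accepted with probability at least $\beta$. A network with bounded logits and a sigmoid output scaled by $\bar\delta$ satisfies (A1). Unless another class is named, *stable* means stable over $\mathcal M$, and uniqueness is up to $\nu$-null sets.

**Assumption 2 (A2) [Training accuracy].** Each retraining step satisfies $R_t(f_{t+1})\le\min_{\mathcal M}R_t+\kappa^2$.

The iterates may come from any class of neural networks, convex or not. The number $\kappa$ accounts for approximation, optimization and sampling errors together.

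**Remark 1.** These assumptions do not make RRM a contraction at any $\delta$. Let $\beta<\bar\delta/3$. Suppose that every user first submits $(x_1,\bar\delta)$, and that the second submission is $(x_1,0)$ with probability $\beta$ and $(x_2,0)$ otherwise. Near $a=\beta$, RRM updates the acceptance probability $a$ of $x_1$ by
$$a\mapsto \frac{\bar\delta\beta(1-a)}{a+\beta(1-a)}.$$
The slope at $a=\beta$ has magnitude at least $\bar\delta/(4\beta)$.

**Remark 2.** Uniqueness needs both $\delta>0$ and $\beta>0$. If $\delta=0$, $z=(x_1,0)$ and $z'=(x_1,1)$, then every predictor is stable. If $\beta=0$, $z=(x_1,0)$ and $z'=(x_2,0)$, then both $f(x_1)=0$ and $f(x_1)=\bar\delta$ extend to stable predictors, because the second choice produces no data at $x_1$.

The next proposition shows that convexity of the function class cannot replace (A2), even for the original procedure.

**Proposition 1.** *For every $\delta<1/2$, there are an instance of RIR and a convex function class with at least three stable classifiers. The class satisfies (A1) for small $\beta$.*

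*Proof.* Let the base distribution put mass $\alpha$ on $(x_1,0)$ and mass $1-\alpha$ on $(x_2,\bar\delta)$. Choose $s_1\in(1/2,\bar\delta)$ and $k$ with $s_1(1-s_1)<k\bar\delta<1/4$. Consider the segment
$$f_s(x_1)=s,\qquad f_s(x_2)=k\alpha s,\qquad 0\le s\le s_1 .$$
Under RIR, $\mathcal D(f)$ has density $1-f+\mathbb Ef$ relative to the base distribution. Hold $\mathcal D(f_s)$ fixed. The risk is convex in the parameter, and its derivative at $s$ is
$$2\alpha\big[s(1-s)-k\bar\delta+O(\alpha)\big].$$
For small $\alpha$, this continuous function is negative at $0$, positive at $1/2$, and negative at $s_1$. It therefore has two interior zeros. These zeros and the endpoint $s_1$ are stable. ∎

### 2.2 Convergence of damped RRM

Write $b=\min\{\beta,\delta\}$.

**Theorem 2.** *Let $\delta\in(0,1)$, assume (A1), and consider any population.*

*(a) There is exactly one stable classifier $f^*$.*

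*(b) Let $\eta\le\beta/2$, and set*
$$A=1+\frac{12}{\eta\beta b\delta^5},\qquad n=\big\lceil 2A^2\log(4A^2)\big\rceil .$$
*Under (A2), the iterates of $\mathrm{RRM}_\eta$ from any $f_0\in\mathcal M$ satisfy*
$$\|f_t-f^*\|^2\le 2A^2\,2^{-\lfloor t/n\rfloor}\,\|f_0-f^*\|^2+\frac{20A^4n}{b}\,\kappa^2 .$$

Exact retraining therefore converges linearly, and neural networks reach an $O(\kappa)$ neighborhood of $f^*$ at the same rate. The constants are polynomial in $1/\delta$, $1/\beta$ and $1/\eta$. We have not optimized them. We sketch the argument here and give the full proof in Supplementary Materials A.2.

*Proof sketch.* Let $u=f+\delta$ be the rejection probability, and view it as a prediction of $v=y+\delta$. The cross-entropy gradient is $(u-v)/(u(1-u))$. On first submissions, the acceptance probability $1-u$ cancels one factor of the denominator. This cancellation yields an exact identity for each user, with only nonnegative terms on one side. The identity shows that the expected gradient always points away from a stable classifier, which gives uniqueness.

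To prove convergence, we enclose the iterates between an upper and a lower predictor. The pair evolves as a single predictor for a new population on two copies of $\mathcal X$. The identity applies to this population too, and it forces the two bounds to meet. ∎

## 3 THE THRESHOLD FOR ORDINARY RRM

Theorem 2 leaves open whether damping is needed. The answer depends on $\delta$ through
$$\tau=\frac{1-\sqrt\delta}{1+\sqrt\delta}.$$
Note that $2\tau\le1$ exactly when $\delta\ge1/9$.

**Theorem 3.** *Consider exact RRM over $\mathcal M$, with $\eta=1$ and $\kappa=0$.*

*(a) If $\delta\ge1/9$, then $f_t\to f^*$ in $L^\infty(\nu)$ for every floor $\beta$, every population and every initialization. If $\delta>1/9$, then with $\lambda=\max\{\bar\delta,2\tau\}^{1/3}<1$,*
$$\|f_t-f^*\|_\infty\le\frac{\log(1/\delta)}{\lambda}\Big(1-\beta(1-\lambda)^2\Big)^t .$$

*(b) If $\delta<1/9$, there is a population with finitely many feature values such that, for every sufficiently small $\beta$, RRM oscillates forever from a nonempty open set of initializations.*

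The threshold has a simple source. A unit change in the log-odds of a prediction changes the logarithm of its rejection probability by at most $\tau$. A feature value can receive rejected users of one label from one place and of the other label from another, which doubles the effect to $2\tau$.

This observation does not prove either part. In (a), accepted users add a second effect that can make a single step expansive. We therefore track the nested sets of predictions that remain reachable after $t$ steps. In (b), a gain close to $2\tau$ requires a large group to feed a much smaller one, and this cannot happen at every step of a cycle. We close the cycle with a large group that is almost always rejected at alternate steps, so that a small inflow controls its prediction. The proof is in Supplementary Materials A.3.

## 4 RESAMPLING THE STRATEGIC FEATURES

In the experiments of Mofakhami et al. (2023), the features are split as $x=(x_s,x_f)$. A rejected user redraws the strategic part $x_s$ and keeps both $x_f$ and the label. This can change the Bayes predictor when $x_s$ is informative about the label. The authors suggest that the stable classifier learns to depend less on $x_s$.

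Suppose that $x_s$ is redrawn from its conditional law given $x_f$, which includes their case of independent features. Theorems 2 and 3(a) apply, and the suggestion can be made precise.

**Proposition 2.** *For fixed $x_f$, the stable prediction $f^*(x)$ is a nondecreasing, $1$-Lipschitz function of the base Bayes prediction $\mathbb E[y\mid x]$.*

*Proof.* Put $a=\bar\delta-f^*$ and $a_0=\bar\delta-\mathbb E[y\mid x]$. Let $r=\mathbb E[1-a\mid x_f]$ and $s=\mathbb E[(1-a)a_0\mid x_f]$, with expectations under the base distribution. Under $\mathcal D(f^*)$, the conditional mean of $\bar\delta-y$ is $(aa_0+s)/(a+r)$. Stability says that $a$ is the larger of this number and $\beta$. Solving the quadratic gives
$$a=\max\Big\{\beta,\ \tfrac12\Big(a_0-r+\sqrt{(a_0-r)^2+4s}\Big)\Big\}.$$
For fixed $r$ and $s\ge0$, this is nondecreasing and $1$-Lipschitz in $a_0$. ∎

Among users with the same non-strategic features, the stable classifier thus never reverses the Bayes ranking and never widens a difference in scores.

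## 5 DISCUSSION AND FUTURE WORK

Convergence guarantees in performative prediction usually rest on a bound on the population's response. For users who react only to their own rejection, we have shown that the platform's decision rule can replace that bound. The rule of RIR gives a unique stable classifier, which damped retraining finds, at every $\delta>0$. Below $\delta=1/9$, ordinary retraining can fail to find it.

Our model has two limits. Users do not inspect the classifier, so the second submission cannot be a best response to $f$. They also face only one decision. We leave open whether uniqueness survives several rounds of rejection, and which nonlinear rejection rules share the property. The population in Theorem 3(b) is built for the purpose, so ordinary RRM may well converge below $1/9$ for particular responses such as the one in Section 4.

## 6 SOCIETAL IMPACT

This work is theoretical. Its guarantees rely on randomized decisions, which reject some good submissions and accept some harmful ones. Whether that cost is acceptable depends on the application. Stability also does not imply that a classifier is fair, or that it has the smallest performative risk.

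# Supplementary Materials

## A PROOF OF THEOREMS

### A.1 Preliminaries

We describe a predictor by its rejection probability $u=f+\delta$, and we write $\mathcal D(u)$ for its distribution. The class $\mathcal M$ becomes the set $\mathcal U$ of measurable functions with values in $I=[\delta,1-\beta]$. Labels become $v=y+\delta\in\{\delta,1\}$. Let $\Pi$ denote clipping to $I$.

Let $X$ equal $x$ or $x'$ according to an independent fair coin, so that $X$ has law $\nu/2$. Fix a regular conditional distribution given $X$. For $i\in\{0,1\}$, define functions on $\mathcal X$ by
$$q_i=\Pr(\text{coin picks }x,\ y=i\bar\delta\mid X),\qquad K_iu=\mathbb E\big[u(x)\,\mathbf 1\{\text{coin picks }x',\ y'=i\bar\delta\}\mid X\big].$$
The operators $K_i$ are linear and positive. With $q=q_0+q_1$ and $K=K_0+K_1$, we have $q+K\mathbf 1=1$.

Under $\mathcal D(u)$, the features carrying label $i\bar\delta$ have $\nu$-density
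$$N_i[u]=(1-u)q_i+K_iu. \tag{1}$$
The total density $N[u]=N_0[u]+N_1[u]$ lies in $[b,1]$. The conditional mean of $v$ is
$$m_u=\delta+\bar\delta\,N_1[u]/N[u].$$

The risk in Definition 2.2 can be minimized pointwise, so an exact step of $\mathrm{RRM}_\eta$ is
$$Gu=\Pi\big((1-\eta)u+\eta m_u\big).$$
The excess risk of any $w\in\mathcal U$ is at least $\int N[u](w-Gu)^2d\nu$. Hence (A2) implies
$$\|u_{t+1}-Gu_t\|^2\le\kappa^2/b. \tag{2}$$
For every $\eta$, the equation $Gw=w$ is equivalent to stability of $w$, and to
$$(w-m_w)(s-w)\ge0\quad\text{for all }s\in I,\ \ \nu\text{-almost everywhere}. \tag{3}$$

Finally, put $e=u-w$. From (1) and $N\ge b$ we get $|m_u-m_w|\le(q|e|+K|e|)/b$. Jensen's inequality bounds the square of the numerator by $qe^2+K(e^2)$, whose integral is $2\,\mathbb E[e(x)^2]$. Therefore
$$\|m_u-m_w\|\le(2/b)\,\|u-w\|. \tag{4}$$
In particular, $G$ is continuous in $L^2(\nu)$.

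### A.2 Proof of Theorem 2

#### A.2.1 Part (a)

For $u\in\mathcal U$ and a bounded function $h$, define
$$\Gamma(u;h)=\mathbb E_{\mathcal D(u)}\Big[\frac{u(x)-v}{u(x)(1-u(x))}\,h(x)\Big]=\int\frac{N[u]}{u(1-u)}\,(u-m_u)\,h\,d\nu. \tag{5}$$

**Lemma 1.** *Let $\mu=\delta^4/6$. For every population and all $u,w\in\mathcal U$,*
$$\Gamma(u;u-w)-\Gamma\big(w;\,w\log(u/w)\big)\ge\mu\|u-w\|^2 .$$
*In particular, if $w$ is stable, then $\Gamma(u;u-w)\ge\mu\|u-w\|^2$ for every $u\in\mathcal U$.*

*Proof.* Fix one user $(z,z')$. In this computation, unprimed letters denote values at the first submission and primed letters denote values at the second. The user's contribution to $\Gamma(u;h)$ is
$$\Big(1-\frac vu\Big)h+u\Big(\frac{1-v'}{1-u'}-\frac{v'}{u'}\Big)h'.$$
Set $\rho=u/w$, $\rho'=u'/w'$ and $\sigma'=(1-u')/(1-w')$. Taking $h=u-w$ and simplifying, the contribution to $\Gamma(u;u-w)$ is
$$v\Big(\frac1\rho-1\Big)+wv'\Big(\frac{\rho}{\rho'}-1\Big)+w(1-v')\Big(\frac{\rho}{\sigma'}-1\Big). \tag{6}$$
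The contribution to $\Gamma(w;w\log(u/w))$ is
$$(w-v)\log\rho+w\Big((1-v')\frac{w'}{1-w'}-v'\Big)\log\rho'. \tag{7}$$

Let $\varphi(r)=r-1-\log r\ge0$. Let
$$\mathrm{kl}(w'\|u')=-w'\log\rho'-(1-w')\log\sigma'\ge0$$
be the relative entropy between Bernoulli laws. Substitute $r-1=\varphi(r)+\log r$ in each of the three terms of (6), and subtract (7). The terms in $\log\rho$ cancel, and the difference is exactly
$$v\,\varphi\Big(\frac1\rho\Big)+wv'\,\varphi\Big(\frac\rho{\rho'}\Big)+w(1-v')\Big[\varphi\Big(\frac\rho{\sigma'}\Big)+\frac{\mathrm{kl}(w'\|u')}{1-w'}\Big]. \tag{8}$$

Every term is nonnegative, and we keep the first two. Since $\varphi''(r)=r^{-2}$, Taylor's theorem gives $\varphi(s/t)\ge(s-t)^2/2$ for $s,t\in(0,1]$. Put $e=u-w$ and $e'=u'-w'$. Using $v,v',w\ge\delta$, we find that (8) is at least $\delta^2Q/2$, where
$$Q=e^2+(w'e-we')^2 .$$
Now $\delta^2e'^2\le(we')^2\le2Q$, so $e^2+e'^2\le3Q/\delta^2$. Thus (8) is at least $\mu(e^2+e'^2)$. Averaging over users proves the first claim.

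The function $w\log(u/w)$ has the same sign as $u-w$ at every point. If $w$ is stable, (3) and (5) therefore give $\Gamma(w;w\log(u/w))\ge0$. This proves the second claim. ∎

**Uniqueness.** Suppose that $u$ and $w$ are both stable. Condition (3) for $u$ gives $\Gamma(u;u-w)\le0$. Lemma 1 then gives $u=w$.

**The doubled population.** Define a population on $\mathcal X\times\{+,-\}$ as follows. Draw $(z,z')$ and an independent uniform sign. Attach that sign to $x$. Attach the same sign to $x'$ if $y'=\bar\delta$, and the opposite sign if $y'=0$.

A predictor for this population is a pair $W=(w^+,w^-)$, with $\|W\|^2=\frac12(\|w^+\|^2+\|w^-\|^2)$. Its update map is
$$(\widehat GW)^\pm=H\big(w^\pm,\ K_1w^\pm,\ K_0w^\mp\big),$$
where, at each feature value,
$$H(s,k_1,k_0)=\Pi\Big((1-\eta)s+\eta\delta+\eta\bar\delta\,\frac{(1-s)q_1+k_1}{(1-s)q+k_1+k_0}\Big).$$
We have $\widehat G(u,u)=(Gu,Gu)$, and $\widehat G$ commutes with exchanging the two coordinates. Write $V\preceq W$ if $v^+\le w^+$ and $v^-\ge w^-$.

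**Lemma 2.** *If $\eta\le\beta/2$, then $\widehat G$ preserves the order $\preceq$.*

*Proof.* The function $H$ is nondecreasing in $k_1$ and nonincreasing in $k_0$. The derivative of the fraction in $s$ is at least
$$-\frac{q}{(1-s)q+k_1+k_0}\ge-\frac1\beta .$$
Since $1-\eta-\eta/\beta\ge0$, the function $H$ is also nondecreasing in $s$. ∎

**Existence.** Take $\eta=\beta/2$ and iterate $\widehat G$ from the largest pair, $(1-\beta,\delta)$. By Lemma 2 the iterates decrease, so they converge pointwise and in $L^2$. By (4), applied to the doubled population, the limit is a fixed point.

Exchanging its coordinates gives another fixed point. We proved uniqueness for every population, including the doubled one, so the two fixed points coincide. The limit therefore has the form $U^*=(u^*,u^*)$, and $Gu^*=u^*$. ∎

#### A.2.2 Part (b)

**Lemma 3.** *For every population and every $u\in\mathcal U$, we have $\|u-u^*\|\le A\|u-Gu\|$.*

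*Proof.* Put $w=Gu$ and write
$$\eta(w-m_w)=\big[w-(1-\eta)u-\eta m_u\big]+\big[(1-\eta)(u-w)+\eta(m_u-m_w)\big].$$
The product of the first bracket with $w-u^*$ is pointwise nonpositive, because $w$ is a projection onto $I$. By (4), the second bracket has norm at most $(2/b)\|u-w\|$. The weight $N[w]/(w(1-w))$ in (5) lies in $[0,1/(\delta\beta)]$. Lemma 1 and the Cauchy–Schwarz inequality give
$$\mu\|w-u^*\|^2\le\Gamma(w;w-u^*)\le\frac{2}{\eta b\delta\beta}\,\|u-w\|\,\|w-u^*\| .$$
Hence $\|w-u^*\|\le(A-1)\|u-w\|$, and the triangle inequality completes the proof. ∎

**Lemma 4.** *Let $\eta\le\beta/2$. Suppose that $u_0,\dots,u_k\in\mathcal U$ satisfy $|u_{t+1}-Gu_t|\le\xi$ pointwise for all $t<k$, where $\xi\ge0$. Then*
$$\|u_k-u^*\|^2\le2A^2e^{-k/(2A^2)}\|u_0-u^*\|^2+4A^2\|\xi\|^2 .$$

*Proof.* Define $\widehat G_\xi W=\Pi\big(\widehat GW+(\xi,-\xi)\big)$. This map is continuous and preserves order. It satisfies $\widehat G_\xi W\succeq\widehat GW$, and the two sides differ by at most $\xi$ in each coordinate.

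Let $O=(\max\{u_0,u^*\},\min\{u_0,u^*\})$, and let $\vee$ denote the maximum in the order $\preceq$. Starting from $O$, the iterates of $W\mapsto O\vee\widehat G_\xi W$ increase. Their limit $W_0$ satisfies
$$W_0=O\vee\widehat G_\xi W_0 .$$
Set $W_{t+1}=\widehat G_\xi W_t$. By induction,
$$W_0\succeq W_1\succeq\cdots\succeq U^*,\qquad W_t\succeq(u_t,u_t)\quad(t\le k). \tag{9}$$

Put $d_t=\|W_t-U^*\|$ and $s_t=\|W_t-W_{t+1}\|$. Lemma 3, applied to the doubled population, gives
$$d_t^2\le2A^2\big(s_t^2+\|\xi\|^2\big). \tag{10}$$
By (9), the differences $W_t-W_{t+1}$ and $W_{t+1}-U^*$ have the same sign at every point. Therefore
$$d_{t+1}^2\le d_t^2-s_t^2\le\Big(1-\frac1{2A^2}\Big)d_t^2+\|\xi\|^2. \tag{11}$$

Wherever $W_0$ and $W_1$ differ, $W_0$ equals $O$ and $W_1$ lies between $U^*$ and $O$. Hence
$$s_0^2\le\|O-U^*\|^2=\tfrac12\|u_0-u^*\|^2 .$$
Combining this with (10) at $t=0$ and iterating (11), we obtain
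$$d_k^2\le A^2e^{-k/(2A^2)}\|u_0-u^*\|^2+2A^2\|\xi\|^2 .$$
By (9), both $u_k$ and $u^*$ lie between $w_k^-$ and $w_k^+$. Thus $\|u_k-u^*\|^2\le2d_k^2$. ∎

To finish the proof of the theorem, split time into blocks of length $n$. In each block, let $\xi$ be the pointwise maximum of the errors $|u_{t+1}-Gu_t|$. By (2), $\|\xi\|^2\le n\kappa^2/b$. Put $B=4A^2n\kappa^2/b$. By Lemma 4 and the choice of $n$, a full block halves the squared error and adds at most $B$. Hence
$$\|u_{jn}-u^*\|^2\le2^{-j}\|u_0-u^*\|^2+2B .$$
The final partial block multiplies this bound by at most $2A^2$ and adds at most $B$. Since $4A^2B+B\le5A^2B=20A^4n\kappa^2/b$, the theorem follows. ∎

### A.3 Proof of Theorem 3

Write $Tu=\Pi m_u$ for the RRM map. Define the log-odds of $u\in(\delta,1)$ by
$$L(u)=\log\frac{u-\delta}{1-u}.$$
If $o=e^{L(u)}$, then $u=\psi(o)$, where $\psi(o)=(\delta+o)/(1+o)$. Differentiating gives
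$$\frac{d\log u}{dL}=\frac{\bar\delta\,o}{(\delta+o)(1+o)}\le\tau, \tag{12}$$
with equality only at $o=\sqrt\delta$.

#### A.3.1 Part (a)

The sets $\mathcal U_t=T^t(\mathcal U)$ decrease with $t$. Fix a feature value $x$. As $u$ ranges over $\mathcal U_t$, let $Z_t(x)$ be the oscillation (supremum minus infimum) of $\log u(x)$, and let $Y_t(x)$ be the oscillation of $\log(1-u(x))$. Both are nonincreasing in $t$. Since $u/(1-u)\le1/\beta$,
$$Y_t(x)\le Z_t(x)/\beta. \tag{13}$$
Put $\Delta_t=\sup_xZ_t(x)$. Every RRM trajectory satisfies $\|u_t-u^*\|_\infty\le\Delta_t$, because $T^tu^*=u^*$ almost everywhere.

If some $N_i[u](x)$ vanishes, it vanishes for all $u\in\mathcal U$, and then $Z_{t+1}(x)=0$. Consider any other $x$, and omit it from the notation. Take $u,w\in\mathcal U_t$, named so that $u(x)\le w(x)$. By (1), for both $i$,
$$-\Delta_t\le\log\frac{N_i[u]}{N_i[w]}\le\max\{\Delta_t,Y_t\}.$$
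Moreover, $L(Tu)=\min\{\log(N_1[u]/N_0[u]),\,L(1-\beta)\}$. Hence the oscillation $\Lambda$ of $L(u(x))$ over $\mathcal U_{t+1}$ satisfies
$$\Lambda\le\Delta_t+\max\{\Delta_t,Y_t\}.$$
By (12), $Z_{t+1}\le\tau\Lambda$. Since $d\log u/d\log(u-\delta)\le\bar\delta$, we also have $Z_{t+1}/\bar\delta+Y_{t+1}\le\Lambda$. This gives two implications:
$$Y_t\le\Delta_t\ \Longrightarrow\ Z_{t+1}\le2\tau\Delta_t, \tag{14}$$
$$Y_t>\Delta_t\ \Longrightarrow\ Y_{t+1}\le Y_t+\Delta_t-Z_{t+1}/\bar\delta. \tag{15}$$

Suppose that $\delta>1/9$. Set $\theta=\beta(1/\lambda-1)$ and
$$\Psi_t=\sup_x\big(Z_t(x)+\theta Y_t(x)\big).$$
By (13), $Z_t+\theta Y_t\le Z_t/\lambda$, so $\Delta_t\le\Psi_t\le\Delta_t/\lambda$. At each $x$ there are two cases.

- If $Z_{t+1}\le\lambda^2\Delta_t$, then $Z_{t+1}+\theta Y_{t+1}\le\lambda\Psi_t$.
- If $Z_{t+1}>\lambda^2\Delta_t$, then (14) and $2\tau\le\lambda^3$ force $Y_t>\Delta_t$. By (15) and $\bar\delta\le\lambda^3$, we get $Y_{t+1}\le Y_t-(1/\lambda-1)\Delta_t$. Since $Z_{t+1}\le Z_t$,
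$$Z_{t+1}+\theta Y_{t+1}\le\Psi_t-\beta(1/\lambda-1)^2\Delta_t\le\big(1-\beta(1-\lambda)^2\big)\Psi_t .$$

Together the cases give $\Psi_{t+1}\le(1-\beta(1-\lambda)^2)\Psi_t$. As $\Psi_0\le\log(1/\delta)/\lambda$, the stated rate follows.

Now let $\delta=1/9$, and suppose that $\Delta_t\ge d>0$ for all $t$. As a function of $L$, the derivative in (12) equals $1/2$ at one point, is smaller elsewhere, and tends to zero at both ends. Its mean over any interval of length at least $2d$ is therefore at most some $\tau'<1/2$. Thus (14) holds with $\tau'$ in place of $\tau$. The argument above then gives $\Delta_t\to0$, a contradiction. Hence $\Delta_t\to0$ in this case too. ∎

#### A.3.2 Part (b)

**Constants.** Define $F(r)=\psi(\sqrt\delta\,r)/\psi(\sqrt\delta/r)$. By (12), $F(1)=1$ and $F'(1)=2\tau>1$. Choose $r_*>1$ such that $F(r)>r$ on $(1,r_*]$. Set
$$a=\bar\delta\,(1-1/r_*),\qquad l_0=1-a,$$
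and choose $r_0$ with $1<r_0<\min\{r_*,1/l_0\}$.

The function $F(r)-r$ has a positive minimum on $[r_0,r_*]$. Hence there are $r_0<r_1<\dots<r_J=r_*$ with $r_j<F(r_{j-1})$. For $1\le j\le J$, choose $l_j$ and $h_j$ with
$$\psi(\sqrt\delta/r_{j-1})<l_j<h_j<\psi(\sqrt\delta\,r_{j-1}),\qquad h_j/l_j=r_j. \tag{16}$$
For $\varepsilon>0$, put $h_0=1-\bar\delta\varepsilon^Jl_J/a$. Fix $\varepsilon$ so small that $h_0/l_0\ge r_0$ and that the two outer inequalities in (16) have slack greater than $\varepsilon/\delta$. Let $\beta<1-\max_jh_j$.

**The population.** The feature values are the pairs $(j,s)$ with $0\le j\le J$ and $s\in\{+,-\}$. The users whose first submission is at $(j,s)$ have mass proportional to $\varepsilon^j$, and their first label is $\bar\delta$. Their second submissions are as follows.

- For $j<J$, they submit $(j+1,-s)$ with label $\bar\delta$ with probability $\sqrt\delta/(1+\sqrt\delta)$. Otherwise they submit $(j+1,s)$ with label $0$.
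- For $j=J$, they submit $(0,s)$ with label $0$.

**Two regions that RRM exchanges.** Let
$$\Omega_s=\big\{u\in\mathcal U:\ u(j,s)\ge h_j\ \text{ and }\ u(j,-s)\le l_j\ \text{ for all }j\big\}.$$
Since $\delta<l_j<h_j<1-\beta$, the sets $\Omega_+$ and $\Omega_-$ are compact, disjoint, and have nonempty interior. We show that $T\Omega_+\subseteq\Omega_-$. The inclusion $T\Omega_-\subseteq\Omega_+$ follows by symmetry.

Let $u\in\Omega_+$ and $j\ge1$. Among the rejected users arriving at $(j,-)$, the odds of label $\bar\delta$ are
$$\sqrt\delta\;\frac{u(j-1,+)}{u(j-1,-)}\ge\sqrt\delta\,r_{j-1}.$$
At $(j,+)$, the corresponding odds are at most $\sqrt\delta/r_{j-1}$. At each of these two points, the arrivals have mass at least $\delta\varepsilon^{j-1}$, while accepted first submissions have mass at most $\varepsilon^j$. The latter change the conditional mean by at most $\varepsilon/\delta$. By (16),
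$$m_u(j,-)\ge h_j,\qquad m_u(j,+)\le l_j .$$

At level $0$ we have
$$1-m_u(0,s)=\frac{\bar\delta\,\varepsilon^Ju(J,s)}{1-u(0,s)+\varepsilon^Ju(J,s)}.$$
For $s=+$, this is at least
$$\frac{\bar\delta\,\varepsilon^Jh_J}{1-h_0+\varepsilon^Jh_J}=\frac{\bar\delta}{1+\bar\delta/(ar_*)}=a .$$
For $s=-$, it is at most $\bar\delta\varepsilon^Jl_J/a=1-h_0$. Thus $m_u(0,+)\le l_0$ and $m_u(0,-)\ge h_0$.

Clipping at $1-\beta$ preserves all these inequalities, so $Tu\in\Omega_-$. Every trajectory that starts in $\Omega_+$ therefore alternates between two disjoint compact sets and does not converge. ∎
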